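\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Cin}{\mathbf{C}_\mathrm{in}}
\newcommand{\Cout}{\mathbf{C}_\mathrm{out}}
\newcommand{\Csum}{C_\mathrm{sum}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{When Can Negligible Cooperation Increase Capacity?\\
The Average-Error Case with Arbitrary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cooperation facilitator (CF) is a node that exchanges rate-limited
information with the two encoders of a multiple access channel (MAC) before
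they transmit. Noorzad, Effros, and Langberg proved that if all three channel
alphabets are finite and the CF knows both messages, then the average-error
sum-capacity is continuous in the capacities of the CF output links. We
consider memoryless MACs with arbitrary alphabets, cost constraints, and finite
sum-capacity. We prove that the capacity region is continuous in all four link
capacities if any one alphabet is finite, or if the information density is
uniformly integrable. Uniform integrability is the exact condition in the
following sense: whenever it fails for a closed convex family of output
distributions of finite capacity, negligible cooperation nearly doubles the
sum-capacity of some MAC built from that family. For one MAC with countable
alphabets, a single bit doubles the sum-capacity. Finally, among MACs with
$d\geq4$ output letters and no cost constraints, the largest sum-capacity gain
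from cooperation at rate $\delta\leq1$ is $\frac12\log(1+\delta d)$, up to an
additive $O(\log\log d)$.
\end{abstract}

\section{Introduction} \label{sec:intro}

Transmitters that share a channel can often send more by coordinating their
inputs. If they coordinate by conferencing \cite{Willems}, the sum-capacity
grows by at most the rate of the conference. They can do much better with a
cooperation facilitator (CF), a separate node that hears from both encoders and
sends a short reply to each \cite{NELH,kUser}. For many multiple access channels
(MACs), replies of total rate $\delta$ give a gain of order at least
$\sqrt\delta$ \cite{NLE21,EveryBit}. Under the maximal-error criterion, the gain
need not even vanish with $\delta$ \cite{reliability,SingleBit}.

Noorzad, Effros, and Langberg \cite{NEL18} show that under the average-error
criterion the gain does vanish, provided that all alphabets are finite. Their
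proof uses Dueck's wringing technique \cite{Dueck}, which reveals input letters
until the remaining ones are nearly independent. Each revealed pair of letters
costs $\log|\cX_1||\cX_2|$. It is therefore natural to ask whether finite
alphabets are needed only for this proof, and which property of a channel keeps
negligible cooperation from helping.

In the present work, we show that the relevant property is uniform
integrability of the information density. It implies that the whole capacity
region is continuous in all link capacities. So does finiteness of any one
alphabet, when the sum-capacity is finite (Theorem~\ref{thm:continuity}). For
closed convex families of output distributions of finite capacity, uniform
integrability is also necessary (Theorem~\ref{thm:dichotomy}). Without it, one
bit from the CF can double the average-error sum-capacity
(Theorem~\ref{thm:oneBit}). Our method also gives new information on finite
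channels. We determine the largest possible gain in terms of $\delta\leq1$ and
$|\cY|$, up to an additive $O(\log\log|\cY|)$ (Theorem~\ref{thm:worstCase}).

The closest earlier converses rely on wringing. These include the strong
converses for the discrete MAC \cite{Dueck,Ahlswede} and the Gaussian MAC
\cite{FongTan}, and a recent version for average power constraints
\cite{ParkHeath}. Kosut \cite{Kosut} refines wringing to bound the second-order
rate by $O(1/\sqrt n)$ under two regularity conditions, which discrete and
Gaussian MACs satisfy. That bound is the finite-blocklength counterpart of a
square-root law. Thus our contribution lies less in the exponent $1/2$ than in
the hypothesis, its necessity, and the dependence on the alphabets. Kosut and
Kliewer \cite{KosutKliewer} relate strong converses to continuity questions of
this kind, which they call weak edge removal.

Our converse does not use wringing. It enlarges the transmitted codeword pair
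to a random complete bipartite graph of codewords. The graph is built from
conditionally independent copies, a device that we borrow from entropy proofs
of Sidorenko-type inequalities \cite{KoppartyRossman,Szegedy} and from
\cite{ZhangYeung}. We combine it with a form of Laplace's add-one estimator. Our
examples develop an idea of Noorzad, Effros, Langberg, and Ho \cite{NELH}, who
let a random matrix decide which input pairs are erased. The cooperation rate
in \cite{NELH} grows with the alphabets, whereas ours can be arbitrarily small.

\section{The Cooperation Facilitator Model} \label{sec:model}

Logarithms are natural, $\log^+\coloneqq\max\{\log,0\}$, and
$[m]\coloneqq\{1,\dots,m\}$. A memoryless MAC consists of two sets $\cX_1$ and
$\cX_2$, a measurable space $\cY$, and a distribution $W_x$ on $\cY$ for each
$x\in\cX_1\times\cX_2$. Encoder $i$ has a cost function
$c_i\colon\cX_i\to\mathbb{R}_{\geq0}$, which vanishes at some letter, and a
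budget $\Gamma_i>0$. The MAC is \emph{unconstrained} if $c_1=c_2=0$.

We use the codes of \cite{NEL18}. Let $\Cin=(C_\mathrm{in}^1,C_\mathrm{in}^2)$
and $\Cout=(C_\mathrm{out}^1,C_\mathrm{out}^2)$ be the capacities of the links
into and out of the CF. A code of blocklength $n$ consists of a decoder and,
for $i\in\{1,2\}$, mappings
\begin{equation*}
\varphi_i\colon[M_i]\to[L_i],\qquad
\psi_i\colon[L_1]\times[L_2]\to[K_i],\qquad
f_i\colon[M_i]\times[K_i]\to\cX_i^n,
\end{equation*}
with $L_i\leq e^{nC_\mathrm{in}^i}$ and $K_i\leq e^{nC_\mathrm{out}^i}$. The
messages $w_1,w_2$ are independent and uniform. Encoder $i$ receives
$z_i=\psi_i(\varphi_1(w_1),\varphi_2(w_2))$ and transmits $f_i(w_i,z_i)$, whose
total cost must be at most $n\Gamma_i$.

A pair $(R_1,R_2)\in\mathbb{R}^2_{\geq0}$ is achievable if there are codes, one
for each $n$, with $\liminf\frac1n\log M_i\geq R_i$ and vanishing average error
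probability. The capacity region $\mathscr{C}(\Cin,\Cout)$ is the closure of
the set of achievable pairs. It does not change if links of \emph{positive}
capacity may carry $o(n)$ extra nats, since we can pad codewords with letters
of cost zero. For $\lambda\in[0,1]^2$, let
\begin{equation*}
C_\lambda(\Cin,\Cout)\coloneqq
\sup_{\mathscr{C}(\Cin,\Cout)}(\lambda_1R_1+\lambda_2R_2).
\end{equation*}
This function is nondecreasing and, by time-sharing, concave. We write
$\Csum\coloneqq C_{(1,1)}$ and $C_0\coloneqq\Csum(\zero,\zero)$. When
$C_0<\infty$, the \emph{cooperation gain} is
\begin{equation*}
G(\delta)\coloneqq\sup\big\{C_\lambda(\Cin,\Cout)-C_\lambda(\zero,\zero)\big\},
\end{equation*}
where the supremum is over all $\lambda$, all $\Cin$, and all $\Cout$ with
$C_\mathrm{out}^1+C_\mathrm{out}^2\leq\delta$.

Let $\mathcal{P}$ be the set of finitely supported distributions on
$\cX_1\times\cX_2$ with $\E c_i(X_i)\leq\Gamma_i$ for both $i$. We write
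$\MI(P)$ for $I(X_1,X_2;Y)$ under $P$. For $a\geq1$ and distributions $\mu,Q$
on $\cY$, define
\begin{equation*}
\Lambda_a(\mu\|Q)\coloneqq\int\log^+\Big(\frac1a\frac{d\mu}{dQ}\Big)d\mu,
\qquad
\tau(a)\coloneqq\sup_{P\in\mathcal{P}}\inf_Q\sum_xP(x)\Lambda_a(W_x\|Q),
\end{equation*}
where $\Lambda_a(\mu\|Q)=\infty$ unless $\mu\ll Q$. We call the MAC
\emph{uniformly integrable} if $\tau(a)\to0$ as $a\to\infty$. Choosing $Q$ to be
the output distribution shows that this holds if the information density is
uniformly integrable over $\mathcal{P}$ in the usual sense. It implies
$C_0<\infty$, since $\MI(P)\leq\log a+\tau(a)$.

If $\cY$ is finite, the uniform $Q$ gives $\tau(|\cY|)=0$. As a second example,
let $Y=h(X_1,X_2)+Z$ in $\mathbb{R}^r$, where $h$ is any function with
$\|h\|^2=O(1+c_1+c_2)$, and $Z$ has a bounded density and
$\E\log(1+\|Z\|)<\infty$. Take $Q$ with density proportional to
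$(1+\|y\|)^{-r-1}$. The log-likelihood ratio is then at most
$(r+1)[\log(1+\|h(X)\|)+\log(1+\|Z\|)]$ plus a constant, so this MAC is
uniformly integrable.

\section{Prior Results} \label{sec:prior}

We begin with the result that we strengthen, \cite[Theorem 3]{NEL18}.

\begin{thm} \label{thm:NEL}
Let $\cX_1$, $\cX_2$, and $\cY$ be finite, let the MAC be unconstrained, and let
$\Cin^*$ be large enough to carry both messages. Then
$\Cout\mapsto\Csum(\Cin^*,\Cout)$ is continuous on $\mathbb{R}^2_{\geq0}$.
\end{thm}

The estimates in \cite{NEL18} bound the sum-capacity gain by $\delta^{1/3}$, up
to a logarithmic factor and a constant that grows with the input alphabets. For
smaller $\Cin$, continuity at points where exactly one output link has capacity
zero is left open in \cite{NEL18} and \cite{NLE21}.

Our proofs use two classical results. The first is the coding theorem of
Ahlswede and Liao \cite[Chapter 4]{ElGamalKim}, which extends to general $\cY$
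by quantizing the output. Call a finitely supported triple $(U,X_1,X_2)$
\emph{admissible} if $X_1$ and $X_2$ are independent given $U$ and
$\E c_i(X_i)\leq\Gamma_i$ for both $i$. For every admissible triple,
$\mathscr{C}(\zero,\zero)$ contains all rate pairs with
\begin{equation} \label{eq:pentagon}
R_1\leq I(X_1;Y|X_2,U),\quad R_2\leq I(X_2;Y|X_1,U),\quad
R_1+R_2\leq I(X_1,X_2;Y|U).
\end{equation}
For an unconstrained MAC, $C_0$ is the supremum of $\MI(p_1\times p_2)$ over
finitely supported $p_1,p_2$. Note that if $(R_1,R_2)$ exceeds each bound in
(\ref{eq:pentagon}) by at most $\Delta\geq0$, then
\begin{equation} \label{eq:slack}
\lambda_1R_1+\lambda_2R_2\leq C_\lambda(\zero,\zero)+\Delta.
\end{equation}
Indeed, if $\lambda_1\geq\lambda_2$, write the left side as
$(\lambda_1-\lambda_2)R_1+\lambda_2(R_1+R_2)$ and compare with a corner point.

The second is due to Kemperman \cite{Kemperman}; see also
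\cite[Theorem 1]{Nakiboglu}. Regard a nonempty family $\cF$ of distributions on
$\cY$ as a single-user channel whose input $\mu\in\cF$ produces an output with
distribution $\mu$. Its capacity is the supremum of the mutual information over
finitely supported priors. If this capacity $c$ is finite, then there is a
distribution $Q^*$, the \emph{center} of $\cF$, with $D(\mu\|Q^*)\leq c$ for all
$\mu\in\cF$. Moreover, $Q^*$ is a total variation limit of finite mixtures of
members of $\cF$.

\section{Continuity and Discontinuity of Average-Error Capacity}
\label{sec:results}

Our first result extends Theorem~\ref{thm:NEL}.

\begin{thm} \label{thm:continuity}
For every memoryless MAC with $C_0<\infty$ and every $\delta>0$, the following
hold.
\begin{enumerate}
\item[(i)] For all $a\geq1$, we have
$G(\delta)\leq\sqrt{8(a-1)\delta}+\tau(a)$. In particular, if $\cY$ is finite,
then for any input alphabets,
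\begin{equation} \label{eq:finiteY}
G(\delta)\leq\sqrt{8(|\cY|-1)\delta}.
\end{equation}
\item[(ii)] If one input alphabet has $q<\infty$ letters, then for all integers
$m\geq1$,
\begin{equation*}
G(\delta)\leq m\delta+\frac{q-1}{m}\log(m+1).
\end{equation*}
\item[(iii)] At every $(\Cin,\Cout)$, adding $\delta$ to the capacity of one
input link increases $C_\lambda$ by at most $\delta$. Adding $\delta$ to the
capacity of one output link increases $C_\lambda$ by at most $\delta+G(\delta)$.
\end{enumerate}
Consequently, if the MAC is uniformly integrable or one of $\cX_1,\cX_2,\cY$ is
finite, then $C_\lambda$ is continuous on
$\mathbb{R}^2_{\geq0}\times\mathbb{R}^2_{\geq0}$, uniformly in $\lambda$.
Equivalently, $\mathscr{C}(\Cin,\Cout)$ is continuous in the Hausdorff metric.
\end{thm}

Uniform integrability is not necessary for an individual channel, since (ii)
does not use it. It is, however, the exact condition on the set from which the
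output distributions are drawn. An \emph{$\cF$-MAC} is an unconstrained MAC
with $W_x\in\cF$ for all $x$. We call $\cF$ uniformly integrable if it is so as
a single-user channel.

\begin{thm} \label{thm:dichotomy}
Let $\cF$ be a nonempty convex family of distributions that is closed in total
variation and has finite capacity $\bar C$. Then $\Csum$ is continuous for
every $\cF$-MAC if and only if $\cF$ is uniformly integrable. If $\cF$ is not
uniformly integrable, then for every $\theta\in(1,2)$ there is an $\cF$-MAC with
countable input alphabets such that
\begin{equation*}
\Csum\big((\bar C,\bar C),(\delta,0)\big)\geq\theta C_0>0
\qquad\text{for all }\delta>0.
\end{equation*}
\end{thm}

Negligible cooperation can never do more than double the sum-capacity; see
(\ref{eq:double}). The next result attains this factor with one bit for the
entire block.

\begin{thm} \label{thm:oneBit}
There is an unconstrained memoryless MAC with countable alphabets and
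$\sup_P\MI(P)<\infty$ for which $C_0=\log2$, while all rates $R_1,R_2<\log2$ are
achievable with $\Cin=(\log2,\log2)$, $K_1=2$, and $K_2=1$. For every
$\Cin\in\mathbb{R}^2_{>0}$, its sum-capacity is discontinuous at $\Cout=\zero$.
\end{thm}

Our last result describes how continuity deteriorates as a finite output
alphabet grows. Let $G^*_d(\delta)$ be the supremum of $\Csum(\Cin,\Cout)-C_0$
over all unconstrained MACs with $|\cY|\leq d$, all $\Cin$, and all $\Cout$
with $C_\mathrm{out}^1+C_\mathrm{out}^2\leq\delta$.

\begin{thm} \label{thm:worstCase}
For all integers $d\geq4$ and all $\delta\in(0,1]$,
\begin{equation*}
\tfrac12\log(1+\delta d)-\tfrac12\log\log d-3
\leq G^*_d(\delta)\leq\tfrac12\log(1+\delta d)+3.
\end{equation*}
The lower bound holds already for MACs with finite input alphabets.
\end{thm}

By (\ref{eq:finiteY}), $G^*_d(\delta)\to0$ if $\delta d\to0$. By
Theorem~\ref{thm:worstCase}, $G^*_d(\delta)\to\infty$ if
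$\delta d/\log d\to\infty$. Taking $\delta=e^8(\log d)/d$ for large $d$ shows
that the coefficient of $\sqrt\delta$ in (\ref{eq:finiteY}) is optimal up to a
factor $O(\sqrt{\log|\cY|})$.

Sections~\ref{sec:zero}--\ref{sec:gates} state the lemmas behind these results.
All proofs appear in Section~\ref{sec:proofs}.

\section{Continuity of Capacity: The Point $\Cout=\zero$} \label{sec:zero}

We start from a standard multi-letter bound, whose sum-rate part is in
\cite{NEL18}.

\begin{lem} \label{lem:fano}
If $(R_1,R_2)$ is achievable with
$C_\mathrm{out}^1+C_\mathrm{out}^2\leq\delta$, then the transmitted codewords
$A\coloneqq X_1^n$ and $B\coloneqq X_2^n$ satisfy $I(A;B)\leq n\delta$ and
\begin{align*}
nR_1&\leq I(A;Y^n|B)+n\delta+o(n),\\
nR_2&\leq I(B;Y^n|A)+n\delta+o(n),\\
n(R_1+R_2)&\leq I(A,B;Y^n)+o(n).
\end{align*}
Consequently,
\begin{equation} \label{eq:double}
\Csum(\Cin,\Cout)\leq2C_0+2\delta.
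\end{equation}
\end{lem}

We need to replace $(A,B)$ by conditionally independent inputs. To this end, we
form two lists of $m$ codewords so that each of the $m^2$ cross pairs is
distributed as $(A,B)$. Given the lists, a random entry of the first and a
random entry of the second are exactly independent. The next lemma provides
lists in which one pair says little about the remaining entries. A prime on a
list means that its first entry is deleted.

\begin{lem}[Codeword Lists] \label{lem:lists}
Let $(A,B)$ be finitely supported, let $\iota\coloneqq I(A;B)$, and let
$m\geq1$. There are $\bA=(A_1,\dots,A_m)$ and $\bB=(B_1,\dots,B_m)$ with the
following properties.
\begin{enumerate}
\item[(a)] Their joint distribution is invariant under permuting either list.
Each $(A_i,B_j)$ is distributed as $(A,B)$, and $A_1,\dots,A_m$ are i.i.d.\
given any one $B_j$.
\item[(b)] $I(\bA;B_1)\leq m\iota$ and $I(\bA;\bB)\leq m^2\iota$.
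\item[(c)] $I(B_1;\bA',\bB'|A_1)\leq(m-1)\iota$.
\item[(d)] $I(A_1,B_1;\bA',\bB')\leq2(m-1)\iota$.
\end{enumerate}
\end{lem}

Revealing the entire lists would nearly reveal the messages. We therefore
reveal only $(\bA',\bB')$, which is cheap by (d). We then restore the missing
pair separately at each time, at a cost that does not involve the input
alphabets.

\begin{lem}[Leaving One Out] \label{lem:loo}
Let $\xi=(\xi_1,\dots,\xi_m)$ be an exchangeable list of codeword pairs that
satisfy the cost constraints, and let $(\xi,S)$ be finitely supported. Let
$Y^n$ be the output when $\xi_1$ is sent, and let $\hat P_t$ be the empirical
distribution of the letter pairs $\xi_{1t},\dots,\xi_{mt}$. Then for all
$a\geq1$,
\begin{equation*}
I(\xi_1;Y^n|S)\leq I(\xi_1;\xi'|S)+\sum_{t=1}^n\E\,\MI(\hat P_t)
+n\Big(\frac{a-1}{m}+\tau(a)\Big).
\end{equation*}
\end{lem}

Balancing $2(m-1)\delta$ against $(a-1)/m$ gives
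Theorem~\ref{thm:continuity}(i). The same lists give part (ii) and the upper
bound in Theorem~\ref{thm:worstCase}.

\section{Continuity of Capacity: Arbitrary Link Capacities} \label{sec:links}

Two code transformations reduce continuity at a general point to continuity at
$\Cout=\zero$. Both hold for every memoryless MAC, and also with the roles of
the encoders exchanged.

\begin{lem}[Removing an Input Link] \label{lem:inLink}
For all $c,\delta\geq0$,
\begin{equation*}
C_\lambda\big((\delta,c),\Cout\big)\leq C_\lambda\big((0,c),\Cout\big)+\delta.
\end{equation*}
\end{lem}

\begin{lem}[Moving an Output Link] \label{lem:outLink}
For all $c,\delta\geq0$,
\begin{equation*}
C_\lambda\big(\Cin,(c,\delta)\big)\leq
C_\lambda\big(\Cin,(c+\delta,0)\big)+\delta.
\end{equation*}
\end{lem}

In the second transformation, encoder 2 guesses its CF signal, and the CF
directs encoder 1 to a codeword for which the guess is correct. This is a
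covering argument like those of \cite{NELH,kUser}, applied to a given code.

\section{Discontinuity of Capacity: Gated Channels} \label{sec:gates}

All our examples come from one construction. Fix an unconstrained \emph{base}
MAC $V$, a \emph{default} distribution $Q$ on its output space, and a length
$k$. For $i\in\{1,2\}$, let $\cB_i$ be a set of at most $M$ words of length $k$
over the $i$th input alphabet of $V$. Let $g\colon\cB_1\times\cB_2\to[K]$. The
\emph{gated} MAC has input letters
\begin{equation*}
x_1=(u,t,z)\in\cB_1\times[k]\times[K],\qquad x_2=(v,t')\in\cB_2\times[k],
\end{equation*}
with \emph{labels} $\ell(x_1)\coloneqq u_t$ and $\ell(x_2)\coloneqq v_{t'}$. The
pair $(x_1,x_2)$ is \emph{open} if $t=t'$ and $z=g(u,v)$, and \emph{closed}
otherwise. An open pair has output distribution $V_{\ell(x_1),\ell(x_2)}$, and a
closed pair has output distribution $Q$.

If the encoders send $u$ and $v$ to the CF and the CF returns $g(u,v)$ to
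encoder 1, then all $k$ letters of $(u,v)$ can be sent through $V$. Thus, for
$C_\mathrm{in}^1,C_\mathrm{in}^2\geq\frac1k\log M$ and
$\delta\geq\frac1k\log K$,
\begin{equation} \label{eq:gateLower}
\Csum\big(\Cin,(\delta,0)\big)\geq\tfrac1k\big(\text{sum-capacity of $V^k$ with
inputs restricted to $\cB_1\times\cB_2$}\big).
\end{equation}
In contrast, when $K$ is large and $g$ is random, independent inputs are seldom
open unless one of them is concentrated on a few letters.

\begin{lem}[Random Gates] \label{lem:gate}
For $s>0$, let $\kappa\coloneqq(e^s-1)/(sK)$ and $\rho\coloneqq\log(2MK)/s$.
There is a choice of $g$ with the following properties.
\begin{enumerate}
\item[(a)] For all sets $\cS_1,\cS_2$ of input letters, the number of open pairs
in $\cS_1\times\cS_2$ is at most $\kappa|\cS_1||\cS_2|+\rho(|\cS_1|+|\cS_2|)$.
\item[(b)] Let $(X_1,X_2)\sim p_1\times p_2$ and $m\geq1$. Call $x_i$
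\emph{heavy} if $p_i(x_i)>1/m$ and \emph{light} otherwise, and let $\alpha_i$ be
the probability that $X_i$ is light. Then
\begin{equation*}
\Pr\{(X_1,X_2)\text{ is open and both letters are light}\}
\leq\kappa\alpha_1\alpha_2+2\rho/m.
\end{equation*}
\end{enumerate}
\end{lem}

Given gated MACs with a common default $Q$, indexed by \emph{levels} $j$, we
form their \emph{union} by taking disjoint unions of the input alphabets and
declaring pairs from different levels closed. Independent inputs remain
independent given that both have level $j$. We define heavy letters at level
$j$ using the conditional distributions and a parameter $m_j$. Each encoder
then has at most $m_j$ heavy letters at level $j$.

\section{Proofs} \label{sec:proofs}

Throughout, $T$ is uniform on $[n]$ and independent of everything else. We
often use the bound $\MI(P)\leq\sum_xP(x)D(W_x\|Q)$, which holds for every
distribution $Q$.

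\subsection{Proof of Lemma \ref{lem:fano}}

Since the messages are independent,
$I(A;B)\leq I(w_1,z_1;w_2,z_2)\leq H(z_1)+H(z_2)\leq n\delta$. Next, $B$ is a
function of $(w_2,z_2)$, and $Y^n$ depends on the messages only through
$(A,B)$. Hence
\begin{equation*}
I(w_1;Y^n|w_2)\leq H(z_1,z_2)+I(w_1;Y^n|w_2,z_1,z_2)\leq n\delta+I(A;Y^n|B).
\end{equation*}
The same holds with the encoders exchanged, and
$I(w_1,w_2;Y^n)=I(A,B;Y^n)$. Fano's inequality gives the three rate bounds.
Finally, $U=(T,X_{2T})$ makes $(U,X_{1T},X_{2T})$ admissible, so
$I(A;Y^n|B)\leq\sum_tI(X_{1t};Y_t|X_{2t})\leq nC_0$. This and its symmetric
counterpart give (\ref{eq:double}).

\subsection{Proof of Lemma \ref{lem:lists} (Codeword Lists)}

Draw $B_1$ from $P_B$. Given $B_1$, draw $A_1,\dots,A_m$ independently from
$P_{A|B}(\cdot|B_1)$. Given $(\bA,B_1)$, draw $B_2,\dots,B_m$ independently from
$P_{B_1|\bA}(\cdot|\bA)$. The joint distribution is
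$P_{\bA}(\mathbf a)\prod_jP_{B_1|\bA}(b_j|\mathbf a)$, and every factor is
symmetric in the entries of $\mathbf a$. This proves (a).

The $A_i$ are independent given $B_1$, so
$I(\bA;B_1)\leq\sum_iI(A_i;B_1)=m\iota$. The $B_j$ are independent given $\bA$,
so $I(\bA;\bB)\leq mI(\bA;B_1)$ and
\begin{equation*}
I(B_1;\bA',\bB'|A_1)=I(B_1;\bA)-I(B_1;A_1)\leq(m-1)\iota.
\end{equation*}
This proves (b) and (c). Part (d) is trivial for $m=1$. For $m\geq2$, the same
two independence properties give
\begin{equation*}
I(A_1;\bA',\bB')\leq I(A_1;\bA')+(m-1)I(A_1;B_2|\bA')
\leq(m-1)I(A_1;\bA',B_2)=(m-1)\iota.
\end{equation*}
Adding (c) proves (d).

\subsection{Proof of Lemma \ref{lem:loo} (Leaving One Out)}

By the chain rule, data processing, and memorylessness,
\begin{equation*}
I(\xi_1;Y^n|S)\leq I(\xi';Y^n|S)+I(\xi_1;Y^n|\xi',S)
\leq I(\xi_1;\xi'|S)+\sum_tI(\xi_{1t};Y_t|\xi',S).
\end{equation*}
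We may assume $\tau(a)<\infty$. Let $P\in\mathcal P$ be the distribution of
$\xi_{1T}$, and fix $Q$ with $\sum_xP(x)\Lambda_a(W_x\|Q)<\infty$. Fix $t$, let
$h_j$ be the density of $W_{\xi_{jt}}$ with respect to $Q$, and let
$\Sigma\coloneqq h_2+\dots+h_m$. The probability density $(a+\Sigma)/(a+m-1)$ is
a function of $\xi'$. Therefore, with all densities evaluated at $Y_t$,
\begin{align*}
I(\xi_{1t};Y_t|\xi',S)&\leq\E\log\frac{(a+m-1)h_1}{a+\Sigma}\\
&=\E\log\frac{mh_1}{h_1+\Sigma}+\log\frac{a+m-1}{m}
+\E\log\frac{h_1+\Sigma}{a+\Sigma}.
\end{align*}
The first term is $\E D(W_{\xi_{1t}}\|\frac1m\sum_jW_{\xi_{jt}})$, which equals
$\E\,\MI(\hat P_t)$ by exchangeability. The second is at most $(a-1)/m$. The
third is at most $\E\log^+(h_1/a)=\E\Lambda_a(W_{\xi_{1t}}\|Q)$. Summing over
$t$ and taking the infimum over $Q$ completes the proof.

\subsection{Proof of Lemma \ref{lem:inLink} (Removing an Input Link)}

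Consider a code with error probability $\epsilon$. The fibers of $\varphi_1$
with fewer than $M_1/(4L_1)$ messages have total probability at most $1/4$.
Those with conditional error probability above $2\epsilon$ have total
probability at most $1/2$. Restrict $w_1$ to a fiber of neither kind. Then
$\varphi_1$ is constant, the error probability is at most $2\epsilon$, and the
rate of encoder 1 drops by at most $\delta+o(1)$.

\subsection{Proof of Lemma \ref{lem:outLink} (Moving an Output Link)}

We may assume $\delta>0$. We may also assume $C_\mathrm{in}^1>0$, since
otherwise encoder 2 can compute $z_2$ itself. Consider a code with blocklength
$n\geq2$ and error probability $\epsilon$.

Split each fiber of $\varphi_1$ into \emph{cells} of
$b\coloneqq\max\{1,\lfloor M_1/(nL_1)\rfloor\}$ messages and discard the
remainders. At most $M_1/n$ messages are discarded, so the error probability on
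the rest is at most $2\epsilon$. The number $L$ of cells is at most $2nL_1$, and
the CF signals depend on $w_1$ only through its cell.

Let $J\coloneqq\min\{L,nK_2\}$. Order the cells uniformly at random, and form
$\lfloor L/J\rfloor$ disjoint \emph{groups} of $J$ consecutive cells.
Independently choose a uniform reference cell. All nodes know these choices. A
new message of encoder 1 is a group together with a position in $[b]$. There
are $b\lfloor L/J\rfloor\geq M_1/(4nK_2)$ such messages. The new code works as
follows.
\begin{itemize}
\item Encoder 1 sends its group to the CF, and encoder 2 sends $\varphi_2(w_2)$.
\item Encoder 2 computes the value $z$ of $z_2$ produced by $w_2$ and the
reference cell. It transmits $f_2(w_2,z)$.
\item The CF also knows $z$. It finds the first cell of the group that produces
$z_2=z$. It sends encoder 1 the index of this cell within the group and the
corresponding $z_1$. If there is no such cell, we count an error.
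\item Encoder 1 encodes the old message at its position in that cell. The
decoder runs the old decoder and reads off the group and the position.
\end{itemize}

Fix a group and $w_2$, and let $q_z$ be the fraction of cells that produce $z$.
The guess equals $z$ with probability $q_z$. The search cannot fail if $J=L$.
Otherwise it fails with probability at most
$\sum_zq_z(1-q_z)^J\leq K_2/J=1/n$. Given the guess $z$ and success, the selected
cell is uniform among the $q_zL$ cells that produce $z$, by symmetry. Hence each
cell is selected with probability at most $1/L$. The expected error probability
is therefore at most $2\epsilon+1/n$, and we fix random choices that achieve
this.

The new code has no link from the CF to encoder 2. The links from and to
encoder 1 have alphabets of sizes at most $2nL_1$ and $nK_1K_2$, which exceed
the allowed sizes by $O(\log n)$ nats. The rate of encoder 1 drops by at most
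$\delta+o(1)$.

\subsection{Proof of Theorem \ref{thm:continuity} (Continuity)}

Apply Lemma~\ref{lem:lists} to the codewords of Lemma~\ref{lem:fano}, so that
$\iota\leq n\delta$. We write $A_{jt}$ for the $t$th letter of $A_j$.

\emph{Part (i).} Let $J,J'$ be uniform on $[m]$, independent of each other and
of everything else. The triple
\begin{equation*}
U=(T,\bA,\bB),\qquad X_1=A_{JT},\qquad X_2=B_{J'T}
\end{equation*}
is admissible. Put $\zeta\coloneqq(a-1)/m+\tau(a)$. We apply Lemma~\ref{lem:loo}
three times.

First take $\xi_j=(A_j,B_j)$ and $S$ constant. A cyclic shift of $\bB$ does not
change the distribution of $\hat P_t$. The average of $\hat P_t$ over the $m$
shifts is the distribution of $(X_1,X_2)$ given $U=(t,\bA,\bB)$. By concavity of
$\MI$ and Lemma~\ref{lem:lists}(d),
\begin{equation*}
\tfrac1nI(A,B;Y^n)\leq I(X_1,X_2;Y|U)+2(m-1)\delta+\zeta.
\end{equation*}
Next take $\xi_j=(A_j,B_1)$ and $S=B_1$. By Lemma~\ref{lem:lists}(a), we have
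$I(\xi_1;\xi'|S)=0$ and $\frac1n\sum_t\E\,\MI(\hat P_t)=I(X_1;Y|X_2,U)$. Last,
take $\xi_j=(A_1,B_j)$ and $S=A_1$, and use Lemma~\ref{lem:lists}(c). These two
choices give
\begin{align*}
\tfrac1nI(A;Y^n|B)&\leq I(X_1;Y|X_2,U)+\zeta,\\
\tfrac1nI(B;Y^n|A)&\leq I(X_2;Y|X_1,U)+(m-1)\delta+\zeta.
\end{align*}
By Lemma~\ref{lem:fano}, the rates exceed each bound in (\ref{eq:pentagon}) by at
most $2(m-1)\delta+\zeta+o(1)$. For $m\geq2$ this uses $m\leq2(m-1)$. For $m=1$
it follows from the sum-rate bound alone, because $I(X_1,X_2;Y|U)=0$. Now
(\ref{eq:slack}) gives
\begin{equation*}
G(\delta)\leq2(m-1)\delta+\frac{a-1}m+\tau(a).
\end{equation*}
Choosing $m=1+\lfloor\sqrt{(a-1)/(2\delta)}\rfloor$ proves (i).

\emph{Part (ii).} Suppose $|\cX_1|=q$. Let $\Theta_t$ be the empirical
distribution of $A_{1t},\dots,A_{mt}$, and let
$\Theta\coloneqq(\Theta_1,\dots,\Theta_n)$. Given $(\Theta,B_1)$, the list $\bA$
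is exchangeable, so $A_{1t}$ has distribution $\Theta_t$. Hence the triple
$U=(T,\Theta)$, $X_1=A_{1T}$, $X_2=B_{1T}$ is admissible. Since the $A_j$ are
i.i.d.\ given $B_1$ and $\Theta$ is symmetric in them,
\begin{equation*}
mI(A_1;\Theta|B_1)\leq I(\bA;\Theta|B_1)\leq H(\Theta)\leq n(q-1)\log(m+1).
\end{equation*}
Lemma~\ref{lem:lists} also gives $I(B_1;\Theta)\leq mn\delta$ and
$I(B_1;\Theta|A_1)\leq(m-1)n\delta$. Send $(A_1,B_1)$ over the channel and reveal
$\Theta$. By the chain rule and memorylessness,
\begin{align*}
I(A;Y^n|B)&\leq I(A_1;\Theta|B_1)+nI(X_1;Y|X_2,U),\\
I(B;Y^n|A)&\leq I(B_1;\Theta|A_1)+nI(X_2;Y|X_1,U),\\
I(A,B;Y^n)&\leq I(B_1;\Theta)+I(A_1;\Theta|B_1)+nI(X_1,X_2;Y|U).
\end{align*}
Lemma~\ref{lem:fano} and (\ref{eq:slack}) now give (ii).

\emph{Part (iii).} A concave function $F$ on $\mathbb{R}_{\geq0}$ satisfies
$F(x+\delta)-F(x)\leq F(\delta)-F(0)$. Together with Lemma~\ref{lem:inLink},
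this proves the claim for input links. For output links, fix $\Cin$ and write
$F(c,c')\coloneqq C_\lambda(\Cin,(c,c'))$. By concavity,
Lemma~\ref{lem:outLink}, and concavity again,
\begin{align*}
F(c,c'+\delta)-F(c,c')&\leq F(c,\delta)-F(c,0)
\leq\delta+F(c+\delta,0)-F(c,0)\\
&\leq\delta+F(\delta,0)-F(0,0)\leq\delta+G(\delta).
\end{align*}
The other output link is symmetric. Under the hypotheses of the final
assertion, (i) or (ii) gives $G(\delta)\to0$ as $\delta\to0$, and continuity
follows from (iii).

\subsection{Proof of Lemma \ref{lem:gate} (Random Gates)}

Choose the values of $g$ independently and uniformly. First ignore the time
index, and fix nonempty $\cS_1\subseteq\cB_1\times[K]$ and
$\cS_2\subseteq\cB_2$. The number $N$ of open pairs is the sum, over
$(u,v)\in\cB_1\times\cS_2$, of the independent indicators of the events
$(u,g(u,v))\in\cS_1$. Its mean is $|\cS_1||\cS_2|/K$. Thus
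$\E e^{sN}\leq\exp(s\kappa|\cS_1||\cS_2|)$, and the bound in (a) fails with
probability at most $(2MK)^{-|\cS_1|-|\cS_2|}$. The sum of these probabilities
over all nonempty $\cS_1,\cS_2$ is at most $(e^{1/2}-1)^2<1$. Hence some $g$
satisfies all the bounds. Adding the bounds for the $k$ values of the time index
proves (a).

For (b), put each light letter $x_i$ into $\cS_i$ independently with probability
$mp_i(x_i)$. Then $\E|\cS_i|=m\alpha_i$, and the expected number of open pairs is
$m^2$ times the probability in (b). Taking expectations in (a) proves (b).

\subsection{Proof of Theorem \ref{thm:dichotomy} (Necessity of Uniform
Integrability)}

If $\cF$ is uniformly integrable, then so is every $\cF$-MAC, and
Theorem~\ref{thm:continuity} applies. Suppose that it is not, and define
\begin{equation*}
\beta\coloneqq\inf_{Q\in\cF}\ \inf_{a\geq1}\ \sup_{\mu\in\cF}\Lambda_a(\mu\|Q).
\end{equation*}
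Then $\beta\geq\inf_a\tau(a)>0$, where $\tau$ refers to the channel $\cF$. Let
$\phi(u)\coloneqq u\log u-u+1$, so that $D(\mu\|Q)=\int\phi(d\mu/dQ)\,dQ$. Since
$\phi(u)\geq u\log^+(u/e)$, we have
\begin{equation} \label{eq:tailKL}
\Lambda_e(\mu\|Q)\leq D(\mu\|Q).
\end{equation}
The center of $\cF$ lies in $\cF$, so $\beta\leq\bar C$.

Fix $\eta\in(0,1/4)$. Choose $Q\in\cF$ and $a\geq1$ with
$\Lambda_a(\mu\|Q)\leq(1+\eta)\beta$ for all $\mu\in\cF$. For
$\epsilon\in(0,1/2]$ and $\mu,\nu\in\cF$, define the following members of $\cF$:
\begin{equation*}
\mu^\epsilon\coloneqq(1-\epsilon)Q+\epsilon\mu,\qquad
V_{\mu,\nu}\coloneqq\tfrac12(\mu^\epsilon+\nu^\epsilon).
\end{equation*}
We use $V$ as the base MAC. Mixing with $Q$ makes the information carried by
bounded likelihood ratios negligible compared with that carried by large ones.

\emph{Step 1: Choice of $\epsilon$.} We claim that for small enough $\epsilon$
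and all $\mu,\nu\in\cF$,
\begin{align}
D(\mu^\epsilon\|Q)&\leq(1+2\eta)\epsilon\beta,\label{eq:dilute}\\
\mathsf{J}(\mu,\nu)\coloneqq\tfrac12D(\mu^\epsilon\|V_{\mu,\nu})
+\tfrac12D(\nu^\epsilon\|V_{\mu,\nu})&\leq\eta\epsilon\beta.\label{eq:JS}
\end{align}
Let $f\coloneqq d\mu/dQ$ and $x\coloneqq\epsilon(f-1)$. Where $f\leq a$, we have
$\phi(1+x)\leq x^2\leq\epsilon^2a^2$. Where $f>a$, we have
$1+\epsilon f\leq(f/a)(1+\epsilon a)$, and so
\begin{equation*}
\phi(1+x)\leq x\log(1+x)\leq\epsilon f\big(\log(f/a)+\epsilon a\big).
\end{equation*}
Thus $D(\mu^\epsilon\|Q)\leq(1+\eta)\epsilon\beta+2\epsilon^2a^2$, which gives
(\ref{eq:dilute}).

Now let $u$, $v$, and $h$ be the densities of $\mu^\epsilon$, $\nu^\epsilon$,
and $\frac12(\mu+\nu)\in\cF$ with respect to $Q$. Then $u+v\geq1$ and
$|u-v|\leq2\epsilon h$. Bounding relative entropy by $\chi^2$-divergence gives,
for any $r>a$,
\begin{equation*}
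\mathsf J(\mu,\nu)\leq\frac12\int\frac{(u-v)^2}{u+v}\,dQ
\leq\int\min\{2\epsilon^2h^2,\epsilon h\}\,dQ
\leq2\epsilon^2r+\frac{(1+\eta)\epsilon\beta}{\log(r/a)}.
\end{equation*}
The last step splits the integral at $h=r$. Taking $r$ large and then $\epsilon$
small gives (\ref{eq:JS}). Fix such an $\epsilon$.

\emph{Step 2: Inputs with heavy tails suffice.} For $b\geq1$, let
\begin{equation*}
\cF_b\coloneqq\{\mu\in\cF:\Lambda_b(\mu\|Q)\geq(1-\eta)\beta\}.
\end{equation*}
This set is nonempty by the definition of $\beta$. We claim that $V$, with both
inputs restricted to $\cF_b$, has sum-capacity at least $(1-\eta)\epsilon\beta$.

Let $c$ and $Q'$ be the capacity and the center of
$\{\mu^\epsilon:\mu\in\cF_b\}$. Then $Q'\in\cF$ and $Q'\geq Q/2$. Put
$a'\coloneqq\max\{2b,e/\epsilon\}$. By the definition of $\beta$, we have
$\sup_{\mu\in\cF}\Lambda_{a'}(\mu\|Q')\geq\beta$. If $\mu\notin\cF_b$, then
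$\Lambda_{a'}(\mu\|Q')\leq\Lambda_b(\mu\|Q)<(1-\eta)\beta$. So the supremum over
$\cF_b$ alone is at least $\beta$. For $\mu\in\cF_b$, (\ref{eq:tailKL}) and
$\mu^\epsilon\geq\epsilon\mu$ give
\begin{equation*}
c\geq D(\mu^\epsilon\|Q')\geq\Lambda_e(\mu^\epsilon\|Q')
\geq\epsilon\Lambda_{a'}(\mu\|Q').
\end{equation*}
Hence $c\geq\epsilon\beta$. Let $\mu,\nu$ be drawn independently from a finitely
supported prior $p$ on $\cF_b$, and let $\bar\mu\coloneqq\E\mu^\epsilon$. From
the identity
\begin{equation*}
D(V_{\mu,\nu}\|\bar\mu)=\tfrac12D(\mu^\epsilon\|\bar\mu)
+\tfrac12D(\nu^\epsilon\|\bar\mu)-\mathsf J(\mu,\nu)
\end{equation*}
and (\ref{eq:JS}), we get
$\MI(p\times p)\geq\E D(\mu^\epsilon\|\bar\mu)-\eta\epsilon\beta$. The supremum
of the right side over $p$ is $c-\eta\epsilon\beta$, which proves the claim.

\emph{Step 3: The channel.} For $j\geq1$, set
\begin{equation*}
m_j\coloneqq\frac{2(2j\bar C+3)}{\eta},\qquad
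b_j\coloneqq\max\Big\{1,\frac{2^{j+1}m_j}{\eta\epsilon\beta}\Big\}.
\end{equation*}
By Step 2, $V$ has reliable codes over $\cF_{b_j}$ of sum-rate
$(1-\frac32\eta)\epsilon\beta<\bar C$. For a large blocklength $k$, let
$\cB_1,\cB_2$ be their sets of codewords. These have size at most
$M\coloneqq\lfloor e^{k\bar C}\rfloor$. By Fano's inequality, $V^k$ restricted to
$\cB_1\times\cB_2$ has sum-capacity at least $k(1-2\eta)\epsilon\beta$.

Apply Lemma~\ref{lem:gate} with $K=\lfloor e^{k/j}\rfloor$ and
$s=\frac12\log K$. As $k\to\infty$, we have $\kappa\to0$ and
$\rho\to2j\bar C+2$. Fix $k$ so large that $\kappa+2\rho/m_j\leq2\eta$. The
resulting gated MAC, with default $Q$, is level $j$. The union $W$ of all levels
is an $\cF$-MAC with countable input alphabets. Applying (\ref{eq:gateLower}) at
a level $j\geq1/\delta$ gives
\begin{equation} \label{eq:withCF}
\Csum\big((\bar C,\bar C),(\delta,0)\big)\geq(1-2\eta)\epsilon\beta
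\qquad\text{for all }\delta>0.
\end{equation}
By (\ref{eq:double}), this also shows that $C_0>0$.

\emph{Step 4: The sum-capacity without cooperation.} Fix independent, finitely
supported inputs. Labels are now distributions, so we may define the measure
\begin{equation*}
\tilde Q\coloneqq Q+\sum_j\frac1{b_j}\sum_{x\text{ heavy at level }j}\ell(x),
\end{equation*}
where the inner sum covers both encoders. Its mass is at most
$1+\sum_j2m_j/b_j\leq1+\eta\epsilon\beta$. Defining $D(\cdot\|\tilde Q)$ by the
usual formula, we get
\begin{equation*}
I(X_1,X_2;Y)\leq\eta\epsilon\beta+\E D(W_{X_1,X_2}\|\tilde Q).
\end{equation*}
A closed pair contributes $D(Q\|\tilde Q)\leq0$. By convexity, an open pair with
labels $\mu,\nu$ contributes at most
$\frac12D(\mu^\epsilon\|\tilde Q)+\frac12D(\nu^\epsilon\|\tilde Q)$. Each of these
two divergences is at most $(1+2\eta)\epsilon\beta$ by (\ref{eq:dilute}). If
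$\mu$ labels a heavy letter at level $j$, then $\tilde Q\geq Q+\mu/b_j$ and
$\mu\in\cF_{b_j}$, so
\begin{equation*}
D(\mu^\epsilon\|\tilde Q)\leq D(\mu^\epsilon\|Q)
-\int\log\Big(1+\frac1{b_j}\frac{d\mu}{dQ}\Big)d\mu^\epsilon
\leq(1+2\eta)\epsilon\beta-\epsilon\Lambda_{b_j}(\mu\|Q)\leq3\eta\epsilon\beta.
\end{equation*}
Thus an open pair with a heavy letter contributes at most
$\frac12(1+5\eta)\epsilon\beta$. By Lemma~\ref{lem:gate}(b), open pairs with two
light letters have total probability at most $2\eta$. Therefore
\begin{equation*}
C_0\leq\Big(\eta+\frac{1+5\eta}2+2\eta(1+2\eta)\Big)\epsilon\beta
\leq\Big(\frac12+8\eta\Big)\epsilon\beta.
\end{equation*}
Comparing with (\ref{eq:withCF}) and taking $\eta$ small completes the proof.

\subsection{Proof of Theorem \ref{thm:oneBit} (One Bit of Cooperation)}

We use levels $j\geq j_0$, where $j_0\geq4$ is fixed below. The base MAC at
level $j$ has inputs $y_1,y_2$ in the field $\mathbb F_{2^j}$. It outputs
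$(j,y_1,y_2)$ with probability $\pi_j\coloneqq1/(j+\sqrt j)$ and the erasure
symbol $*$ otherwise. The default is the point mass at $*$. Take $k=j^2$, let
$\cB_1$ and $\cB_2$ contain all $M=2^{j^3}$ words, and let $K=2$. Apply
Lemma~\ref{lem:gate} with $s=1/j$, so that $\kappa\leq\frac12+\frac1{2j}$ and
$\rho\leq j^4$. Set $m_j\coloneqq j^5$, and let $W$ be the union of the levels.

The subprobability weights $Q'(*)=\frac12$ and $Q'(j,y_1,y_2)=2^{-3j-1}$ show
that $H(Y)\leq\E[-\log Q'(Y)]\leq4\log2$ for every input distribution. Thus
$\sup_P\MI(P)<\infty$.

\emph{Achievability.} Fix $\gamma\in(0,1)$. At a large blocklength $n$, use level
$j=\lceil\sqrt n\rceil$. The encoders map their messages to words $u$ and $v$ of
a Reed--Solomon code over $\mathbb F_{2^j}$ of length $j^2\leq2^j$ and dimension
$\lfloor(1-\gamma)n\pi_j\rfloor$. Each message has at most $n$ bits, so the CF
can learn both. It sends the single bit $g(u,v)$ to encoder 1. At time
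$t\in[n]$, the encoders transmit $(u,t,g(u,v))$ and $(v,t)$. The number of
unerased outputs is binomial with mean $n\pi_j\to\infty$. With probability
tending to one it exceeds the dimension, and both messages are recovered. Both
rates tend to $(1-\gamma)\log2$.

If $v$ is fixed, encoder 1 can compute $g(u,v)$ itself. Hence $C_0\geq\log2$.

\emph{Converse without cooperation.} Fix independent, finitely supported inputs,
and let $\sigma_j$ be the probability that both have level $j$. By the
Cauchy--Schwarz inequality, $\sum_j\sqrt{\sigma_j}\leq1$. Let $J$ be the first
component of $Y$, with $J=0$ for an erasure. For $j\geq j_0$, let
$r_j\coloneqq\Pr\{J=j\}\leq\sigma_j\pi_j$. On $[0,1]$, we have
$-(1-r)\log(1-r)\leq r$, and $r\log(e/r)$ is increasing and at most $2\sqrt r$.
Thus
\begin{equation*}
H(J)\leq\sum_jr_j\log\frac e{r_j}
\leq\sum_j\sqrt{\sigma_j}\,\pi_j\Big(2+\log\frac1{\pi_j}\Big).
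\end{equation*}
Let $N$ be the number of light letters in the input pair if the pair is open,
and let $N=0$ otherwise. Given that both inputs have level $j$,
Lemma~\ref{lem:gate}(b) bounds the mean of $N$ by
\begin{equation*}
2\Big(\kappa\alpha_1\alpha_2+\frac{2\rho}{m_j}\Big)
+\alpha_1(1-\alpha_2)+\alpha_2(1-\alpha_1)
\leq\alpha_1+\alpha_2-\alpha_1\alpha_2+\frac5j\leq1+\frac5j.
\end{equation*}
Given $J=j$, the output is determined by the two labels. We can describe each
label by saying whether its letter is heavy, and then naming one of at most
$m_j$ heavy letters or one of $2^j$ field elements. Hence
\begin{equation*}
r_jH(Y|J=j)\leq r_j\big(2\log(2m_j)+\E[N|J=j]\,j\log2\big)
\leq\sigma_j\pi_j\big(2\log(2j^5)+(j+5)\log2\big).
\end{equation*}
Altogether, $H(Y)\leq\sum_j\sqrt{\sigma_j}\,\pi_j(j\log2+O(\log j))$, with an
absolute implied constant. Choose $j_0$ so that the $O(\log j)$ term is at most
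$\sqrt j\log2$ for all $j\geq j_0$. Then $H(Y)\leq\log2$, and so $C_0=\log2$.

Finally, given $\Cin\in\mathbb{R}^2_{>0}$, time-sharing yields
$\Csum(\Cin,(\delta,0))\geq C_0+\min\{C_\mathrm{in}^1,C_\mathrm{in}^2,\log2\}$
for all $\delta>0$.

\subsection{Proof of Theorem \ref{thm:worstCase} (The Largest Gain)}

\emph{Upper bound.} Apply Lemma~\ref{lem:lists} to the codewords of
Lemma~\ref{lem:fano}. Send the $m$ pairs $(A_j,B_j)$ over independent copies of
the channel, obtaining an $m\times n$ array $(Y_{jt})$. Permute each column by
its own independent uniform permutation, and call the resulting array
$\tilde Y$. Conditioning on the permutations and using
Lemma~\ref{lem:lists}(d) gives
\begin{equation} \label{eq:array1}
H(\tilde Y)\geq H\big((Y_{jt})\big)\geq m\big(H(Y^n)-2(m-1)n\delta\big).
\end{equation}
Given the types of its columns, $\tilde Y$ is independent of $(\bA,\bB)$. By
Lemma~\ref{lem:lists}(b),
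\begin{equation} \label{eq:array2}
I(\tilde Y;\bA)+I(\tilde Y;\bB)\leq I(\tilde Y;\bA,\bB)+I(\bA;\bB)
\leq n\log\binom{m+d-1}{m}+m^2n\delta.
\end{equation}
Each entry $\tilde Y_{jt}$ is the channel output for the input
$(A_{Jt},B_{Jt})$, where $J$ is uniform and independent of the lists. Given
$\bA$, the distribution of $B_i$ does not depend on $i$. Hence $A_J$ and $B_J$
are independent given $\bA$, and
$H(\tilde Y_{jt}|\bA)\leq C_0+H(Y_t|X_{1t},X_{2t})$. By
Lemma~\ref{lem:lists}(a), the same argument applies given $\bB$. Summing over
the entries,
\begin{equation} \label{eq:array3}
H(\tilde Y|\bA)+H(\tilde Y|\bB)\leq2m\big(nC_0+H(Y^n|A,B)\big).
\end{equation}
The left sides of (\ref{eq:array2}) and (\ref{eq:array3}) add up to
$2H(\tilde Y)$. Comparing with (\ref{eq:array1}) and dividing by $2mn$,
\begin{equation*}
\frac1nI(A,B;Y^n)\leq C_0+2(m-1)\delta+\frac{m\delta}2
+\frac1{2m}\log\binom{m+d-1}{m}.
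\end{equation*}
Take $m=\lceil1/(5\delta)\rceil$. The two middle terms then add up to at most
$1$. Since $\binom{m+d-1}m\leq(e(1+d/m))^m$, the last term is at most
$\frac12\log(5e)+\frac12\log(1+\delta d)$. Lemma~\ref{lem:fano} now gives the
upper bound.

\emph{Lower bound.} The bound is negative when $\delta d\leq1$, so assume
$\delta d>1$. Let $N\coloneqq\lfloor d/2\rfloor\geq d/3$ and
$\cY\coloneqq\{1,2\}\times[N]$. The base MAC has inputs $y_1,y_2\in[N]$ and
outputs $(i,y_i)$ for a uniformly random $i\in\{1,2\}$. Uniform inputs achieve
sum-rate $\log N$.

Gate this MAC with the uniform default, all $M=N^k$ words,
$K=\lfloor e^{k\delta}\rfloor$, and $s=\frac12\log K$. By (\ref{eq:gateLower}),
cooperation at rate $\delta$ achieves sum-rate $\log N$. As $k\to\infty$, we
have $\kappa\to0$ and $\rho\to2+2(\log N)/\delta$. Fix $k$ so large that
\begin{equation*}
1+2(\kappa d+\rho)\leq5+\frac{4\log d}\delta\leq\frac{8\log d}\delta.
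\end{equation*}

Let $p_1\times p_2$ achieve $C_0$. We may assume that each $p_i$ is supported on
at most $d$ letters. Indeed, once the other input and the output distribution are
fixed, mutual information is affine in $p_i$ on a polytope defined by $d$
equations, so it is maximized at a vertex. Use the reference distribution
\begin{equation*}
Q'(i,y)\coloneqq\frac1{4N}+\frac14\Pr\{\ell(X_i)=y\}.
\end{equation*}
A closed pair has $D(W_x\|Q')\leq\log2$. For an open pair, bound $Q'$ from below
by its second term for the more probable letter, and by its first term for the
other letter. This gives
\begin{equation*}
D(W_x\|Q')\leq\log2+\tfrac12\log N+\tfrac12\log Z(x),\qquad
Z(x)\coloneqq\frac1{\max\{p_1(x_1),p_2(x_2)\}}.
\end{equation*}
Set $Z\coloneqq0$ on closed pairs, and let
$\cS_i(r)\coloneqq\{x_i:p_i(x_i)>r\}$. Then $|\cS_i(r)|\leq d$ and
$\int_0^1|\cS_i(r)|\,dr=1$. By Lemma~\ref{lem:gate}(a),
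\begin{equation*}
\E Z=\sum_{x\text{ open}}\min\{p_1(x_1),p_2(x_2)\}
\leq(\kappa d+\rho)\int_0^1\big(|\cS_1(r)|+|\cS_2(r)|\big)dr=2(\kappa d+\rho).
\end{equation*}
Jensen's inequality gives $C_0\leq\log2+\frac12\log N+\frac12\log(1+\E Z)$. The
gain is therefore at least
\begin{equation*}
\frac12\log\frac{N\delta}{32\log d}\geq\frac12\log\frac{1+\delta d}{192\log d}.
\end{equation*}
Since $\frac12\log192<3$, the lower bound follows.

\section{Summary}

For a memoryless MAC of finite sum-capacity, the average-error capacity region
is continuous in all CF link capacities if one alphabet is finite or the channel
is uniformly integrable. For closed convex families of output distributions of
finite capacity, uniform integrability is also necessary, and its failure lets
negligible cooperation nearly double the sum-capacity. For unconstrained MACs
with $d\geq4$ output letters, the largest sum-capacity gain at cooperation rate
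$\delta\leq1$ is $\frac12\log(1+\delta d)$ up to an additive $O(\log\log d)$. We
do not know whether this error term can be replaced by a constant.

\end{document}
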